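# Generalized convexity versus Riemannian convexity: the sharp corank threshold at minimum points of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is generalized convex if its Hessian with respect to some linear connection is positive semidefinite. We determine in which coranks this notion is wider than Riemannian convexity at minimum points of finite type, such as isolated analytic ones. Near a finite type minimum of corank at most three, every generalized convex function is convex for some Riemannian metric. For coercive functions on connected manifolds with only such critical points, the metric can be chosen global and complete. The bound is sharp: in every dimension $n\ge4$ there is a generalized convex polynomial with a single critical point, near which no Riemannian metric makes it convex.

At finite type minima of corank at most two, a change of coordinates already suffices, and this bound is also sharp. Without the finite type hypothesis, generalized and Riemannian convexity differ in every dimension $n\geq 2$.

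**M.S.C. 2010:** 53B05, 58K50, 90C25, 90C26.
**Key words:** generalized convexity; geodesic convexity; degenerate minimum points; finite type; corank.

## 1 Introduction

A non-convex minimization problem may become convex when the geometry of its domain is changed. One may change the coordinates or, more generally, the Riemannian metric (see Udrişte [10], Rapcsák [8], Vishnoi [12]). C. L. Pripoae and G. T. Pripoae [5] went further and allowed an arbitrary linear connection, calling the resulting functions *generalized convex*. The Hessian depends affinely and pointwise on the connection, whereas the search for a metric is a nonlinear differential inequality. This raises a basic question: do connections make new functions convex, or are they an easier way of recognizing the Riemannian convex ones?

Nondegenerate minimum points were treated in [6]. By the Morse lemma, they cannot distinguish the three notions locally. The paper [7], our starting point, examines the degenerate minima of Vasiliev's classification [11] and contrasts generalized with Riemannian convexity. Its argument that the two differ concerns compact manifolds and yields no example (Remark 2.1(ii)). Wang and Ye [13] observed that the two notions agree in dimension one, and gave criteria for a *given* connection to be metric. Boumal, Criscitiello and Rebjock [3] constructed complete convexifying metrics for smooth globally Polyak–Łojasiewicz functions on complete contractible manifolds, where the minima are of Morse–Bott type. We know of no earlier result deciding the question at degenerate minima in dimension two or more.

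In this paper we prove the following (Theorems 4.3 and 5.1): *near a minimum point of finite type and corank at most three, every generalized convex function is Riemannian convex. In corank four this fails, even for polynomials.* If $f$ is coercive and generalized convex on a connected manifold, and its critical points have finite type and corank at most three, the metric can be chosen global and complete. The counterexample has the form
$$x^4+x^2u^4+u^6+u^2|y|^{28}+|y|^{40}+y_1^{35}(u+xy_1y_2),\qquad y\in\mathbb R^2,$$
up to a term of degree 42 which removes all other critical points.

Two further results complete the comparison. At minima of finite type, *generalized convexity is classic convexity in suitable coordinates if the corank is at most two, but not always in corank three* (Theorems 4.3 and 5.2). The positive statement covers the whole classification used in [7]. At minima of infinite type, *generalized and Riemannian convexity already differ in the plane* (Theorem 6.2).

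In §2 we show that an error of size $f$ in the Hessian can be absorbed by a change of metric. In §3 we construct weighted coordinates at the minimum. The positive results are proved in §4, and the examples are given in §§5–6.

## 2 Three notions of convexity near a minimum point

Manifolds have no boundary, and all objects are $C^\infty$ unless otherwise stated. Only the symmetric part of a connection affects convexity, so all connections are taken symmetric. In coordinates, put $\Gamma(v,v')=\Gamma^k_{ij}v^iv'^je_k$ and $\Gamma_i=\Gamma(e_i,\cdot)$. The Hessian and the curvature are
$$H^\nabla_f(v,v)=D^2f(v,v)-df(\Gamma(v,v)),\tag{2.1}$$
$$R(e_i,e_j)=\partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j].\tag{2.2}$$

The function $f$ is *$\nabla$-convex* if $H^\nabla_f\ge0$. It is *generalized convex* if this holds for some $\nabla$, *Riemannian convex* if it holds for the Levi-Civita connection of some Riemannian metric, and *convex in a chart* if $D^2f\ge0$ in that chart.

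When studying a minimum point $p$, we centre the coordinates $X$ at $p$ and assume $f(p)=0$. The point has *finite type* if $f\ge c|X|^N$ near $p$, for some $c>0$ and some integer $N$. By the Łojasiewicz inequality, every strict local minimum of an analytic function has finite type. The *corank* is the dimension of the kernel of the Hessian at $p$. A function is *coercive* if its sublevel sets are compact. We write $A\lesssim B$ if $A\le CB$ near $p$ for some constant $C$.

**Remarks 2.1.** (i) Every critical point of a generalized convex function is a local minimum, as one sees along the geodesics through it. A function which is generalized convex near each critical point is globally generalized convex. Indeed, $H^\nabla_f=0$ can be solved for $\Gamma$ near a regular point, and connections can be glued by a partition of unity ([7], [13]).

(ii) By (i), the set of maximum points of a generalized convex function is open. On a compact connected manifold such a function is therefore constant, so the functions invoked in [7, Remarks 2.1(ii)] do not exist.

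(iii) Let $h$ be a germ at $0\in\mathbb R^n$ with positive radial derivative off $0$. For small $\rho$, take a cutoff $\beta$ equal to $1$ on $\{|X|\le2\rho\}$ and supported in $\{|X|<3\rho\}$. Take a convex function $\chi$ vanishing on $(-\infty,\rho^2]$, with $\chi'>0$ elsewhere. For large $K$, the function $\beta h+K\chi(|X|^2)$ is a coercive extension of the germ with no other critical point. It is convex if $h$ is.

**Lemma 2.2.** *Suppose that $f\ge0$ near $p$, that $f(p)=0$, and that*
$$H_f^\nabla\ge-Cf\,g\tag{2.3}$$
*for a connection $\nabla$ and a metric $g$. Let $E$ be the radial vector field of $\nabla$-normal coordinates at $p$. Then, near $p$:*

(i) *$Ef\ge f/2$;*

(ii) *there is a connection $\nabla'$ with $H_f^{\nabla'}\ge fg$;*

(iii) *if $\nabla$ is the Levi-Civita connection of $g$, then $\nabla'$ can be chosen to be the Levi-Civita connection of a Riemannian metric.*

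*Proof.* For small $X$ in normal coordinates, $\varphi(t)=f(tX)$ satisfies $\varphi''+\varphi\ge0$ on $[0,1]$. Hence $\varphi'\sin t-\varphi\cos t$ is nondecreasing, and it vanishes at $0$. So $\varphi'(1)\ge\varphi(1)\cot1\geq\varphi(1)/2$, which is (i).

For (ii), take $\nabla'=\nabla-Kg\otimes E$ with $K$ large. Its Hessian is $H_f^\nabla+K(Ef)g$.

For (iii), put $u=\frac12\operatorname{dist}(p,\cdot)^2$, so that $\operatorname{grad}u=E$, and take $g'=g-K\,du\otimes du$. The Koszul formula gives
$$\nabla'=\nabla-\frac{K}{1-K|E|^2}\,H^\nabla_u\otimes E .$$
Near $p$, the form $g'$ is positive definite and $H_u^\nabla\ge g/2$. Thus $H_f^{\nabla'}\ge(K/4-C)fg$. □

The next lemma passes from local to global convexity. Its second part is the usual flow argument, as in the global Morse lemma of [3].

**Lemma 2.3.** *Let $f$ be coercive on a connected $n$-manifold $M$, with a single critical point $p$, which is a minimum of finite type.*

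(i) *If $f$ is Riemannian convex near $p$, then it is convex for a complete metric on $M$.*

(ii) *If $f$ is convex in a chart at $p$, then $f=F\circ\Psi$ for a diffeomorphism $\Psi:M\to\mathbb R^n$ and a convex function $F$.*

*Proof.* The map $f:M\setminus\{p\}\to(0,\infty)$ is a proper surjective submersion, and the sublevel sets shrink to $p$.

i) By Lemma 2.2(iii), there is a metric $g_0$ on $M$ for which the Hessian is positive definite on $\{0<f\le3\varepsilon\}$. The flow of $\operatorname{grad}f/|\operatorname{grad}f|^2$ identifies $M\setminus\{p\}$ with $(0,\infty)\times\Sigma$, where $\Sigma$ is compact, $f=t$ and $g_0=e^{-2m_0}dt^2+h^0_t$. For any metric $e^{-2m}dt^2+h_t$, the Hessian of $t$ is
$$\begin{pmatrix}\partial_tm&d_\Sigma m\\ d_\Sigma m&\frac12e^{2m}\partial_th\end{pmatrix}.$$
It is positive definite exactly when $\partial_tm>0$ and $\partial_th>q:=2e^{-2m}(d_\Sigma m)^2/\partial_tm$.

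Choose $m$ equal to $m_0$ for $t\le2\varepsilon$, with $\partial_tm>0$ everywhere, and bounded for $t\ge\varepsilon$. Let $\beta(t)\in[0,1]$ equal $1$ for $t\le\varepsilon$ and $0$ for $t\ge2\varepsilon$. Define $h$ by
$$h_\varepsilon=h^0_\varepsilon,\qquad\partial_th=\beta\,\partial_th^0+(1-\beta)(q+h^0_\varepsilon).$$
The resulting metric equals $g_0$ near $p$ and makes $f$ convex. It is complete because $f$ is coercive and $|df|=e^m$ is bounded.

ii) Let $\Psi$ be the given chart, and extend the germ $f\circ\Psi^{-1}$ to a convex $F$ by Remark 2.1(iii). For small $\varepsilon$, $\Psi$ identifies $\{f<2\varepsilon\}$ with $\{F<2\varepsilon\}$. On the punctured manifolds choose vector fields $T,T'$ with $Tf=T'F=1$ which correspond under $\Psi$ on $\{0<f\le\varepsilon\}$. Extend $\Psi$ from this set by conjugating their flows. □

## 3 Weighted coordinates at generalized convex minimum points

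Give the coordinates weights $w_1\ge\dots\ge w_n>0$, and put $\delta_\lambda X=(\lambda^{w_i}x_i)_i$. A germ has *order at least $\omega$* if every monomial $X^\alpha$ in its Taylor series has weight $w\cdot\alpha\ge\omega$. If $f$ has order at least $1$, then $\lambda^{-1}f\circ\delta_\lambda$ converges in $C^\infty_{loc}$, as $\lambda\to0$, to the polynomial $f_0$ formed by the terms of weight $1$. We call the weighted chart *adapted* if, in addition, $f_0>0$ off the origin.

For classic convex functions, the following lemma is the normal form of Schulz [9]. The device of lowering weights is borrowed from Catlin's multitype [4]. For a curved connection, nonlinear changes of coordinates enter the proof.

**Lemma 3.1.** *Let $f$ be $\nabla$-convex near a minimum point of finite type. Then an adapted chart exists. In every adapted chart, $\Gamma^k_{ij}$ has order at least $w_k-w_i-w_j$.*

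*Proof.* For $0\le m<n$, write $X=(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$. Call a weighted chart *admissible of index $m$* if all the $y$-variables have the least weight $s$, $f$ has order at least $1$, and $f_0(x,0)>0$ for $x\ne0$. Any chart with all weights $1/2$ is admissible of index $0$. An adapted chart is admissible of index $n-1$.

In an admissible chart $f_0\ge0$. By homogeneity, $f_0(\cdot,y)$ is coercive for each fixed $y$.

Call a polynomial vector field *triangular* if, for each $k$, its $k$-th component involves only variables of weight less than $w_k$. Its trajectories are polynomial curves. We shall use the following fact.

$(*)$ *If $Y$ is triangular, has zero $y$-component and satisfies $Yf_0\le0$, then $Y=0$.*

Indeed, each forward trajectory stays in a sublevel set of some $f_0(\cdot,y)$. It is bounded and polynomial, hence constant.

*Step 1: the limit connection.* Fix an admissible chart. Give a monomial $X^\alpha$ of $\Gamma^k_{ij}$ the degree $w\cdot\alpha+w_i+w_j-w_k$, and let $\Gamma_{(e)}$ be the part of degree $e$. For $e\le0$, its $k$-th component involves only variables and lower indices of weight less than $w_k$, and its $y$-components vanish.

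The function $\lambda^{-1}f\circ\delta_\lambda$ is convex for $\delta_\lambda^*\nabla$. Suppose the least degree $e$ that occurs is negative. Multiplying (2.1) by $\lambda^{-e}$ and letting $\lambda\to0$ gives $df_0(\Gamma_{(e)}(v,v))\le0$ for each constant vector $v$. By $(*)$, $\Gamma_{(e)}=0$, a contradiction. This proves the assertion on orders. It also shows, in the limit, that $f_0$ is $\Gamma_{(0)}$-convex.

*Step 2: removing a variable from $f_0$.* The geodesic equations of $\Gamma_{(0)}$ can be integrated successively, in order of increasing weight. Hence any two points $X,q$ are joined in time $1$ by a unique geodesic, which is polynomial in $(t,X,q)$. Its initial velocity is
$$L(X,q)=q-X+T(X,q),$$
where $T$ has zero $y$-component and $T^k$ involves only coordinates of $X$ and $q$ of weight less than $w_k$.

Suppose $f_0(q)=0$ with $q\ne0$; then $y(q)\ne0$. Let $c$ be the complete geodesic with $c(0)=0$ and $c(1)=q$. The nonnegative convex polynomial $f_0\circ c$ vanishes on $[0,1]$, hence everywhere. Convexity now gives
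$$df_0|_X\big(L(X,c(\tau))\big)\le-f_0(X)\le0\qquad(X\in\mathbb R^n,\ \tau\in\mathbb R).$$

Write $L(X,c(\tau))=\sum_{j=0}^d\tau^jY_j(X)$ with $Y_d\ne0$. The fields $Y_j$ with $j\ge1$ are triangular. Since $y(c(\tau))=\tau y(q)$, the $y$-component of $Y_1$ is $y(q)$, and that of $Y_j$ is zero for $j\ge2$. Letting $\tau\to+\infty$ gives $Y_df_0\le0$, so $d=1$ by $(*)$. Letting $\tau\to\pm\infty$ then gives $Y_1f_0=0$.

Let $Y$ be the part of $Y_1$ whose $k$-th component has weight $w_k-s$. By homogeneity $Yf_0=0$. After a linear change of $y$, its $y$-component is $e_n$. The polynomial map
$$\Phi(X',x_n)=\exp(x_nY)(X',0)$$
commutes with $\delta_\lambda$, is a local diffeomorphism at $0$, and is the identity on $\{x_n=0\}$. It therefore gives a new admissible chart, in which the principal part $f_0\circ\Phi$ does not depend on $x_n$.

The hyperplane $\{x_n=0\}$ is totally geodesic for the new limit connection, so the argument can be repeated there. We arrive at an admissible chart in which $f_0$ is independent of the last $l$ variables, $0\le l\le n-m$, and is positive off the origin in the others. If $l=0$, the chart is adapted.

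*Step 3: lowering the weights.* Suppose $l>0$. All monomials of $f$ involving the last $l$ variables have weight greater than $1$. Lower the common weight of these variables to the least value $s'<s$ for which $f$ still has order at least $1$. By finite type, $f$ contains a monomial of degree at most $N$ in these variables alone, so $s'\ge1/N$.

The new weighted chart is admissible of index $n-l\ge m$. Moreover,
$$s'=(1-w\cdot\alpha)/b$$
for some $\alpha\in\mathbb N^{n-l}$ and some integer $b\ge1$ with $|\alpha|+b\le N$.

Now repeat Steps 2 and 3. The index can increase only finitely often. While it stays constant, $s$ decreases strictly within a finite set. So the process ends with $l=0$. □

In an adapted chart put $a_i=f^{w_i}$, so that $a_1\le\dots\le a_n$ near $0$, and write $H=H^\nabla_f$. Rescaling by $\delta_\lambda$ gives, off the origin,
$$|x_i|\lesssim a_i,\qquad|\partial_if|\lesssim\frac f{a_i},\qquad|H_{ij}|\lesssim\frac f{a_ia_j},\qquad\sum_iw_ix_i\partial_if=f+o(f).\tag{3.1}$$
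The largest of the bounds on first derivatives improves in directions where $H$ is small.

**Lemma 3.2.** *Let $f$ be $\nabla$-convex and $n\ge2$. In an adapted chart, uniformly in the vector $v$,*
$$|v^1\partial_1f|\lesssim\sqrt{fH(v,v)}+|v|\,f/a_2 .\tag{3.2}$$

*Proof.* We use the classical inequality $|h|\lesssim\sum_i|x_i\partial_ih|$ for a polynomial $h$ with $h(0)=0$. If it failed, the curve selection lemma [2] would give an analytic arc from $0$ along which $h\ne0$ and $\sum|x_i\partial_ih|=o(|h|)$. Since $|t\dot x_i|\lesssim|x_i|$, we would get $t\,dh/dt=o(|h|)$. This is impossible for a nonzero analytic function vanishing at $t=0$.

Apply the inequality to the Taylor polynomial of degree $N$ of $\partial_1f$. It gives
$$|\partial_1f|\lesssim\sum_i|x_i\,\partial_i\partial_1f|+f\lesssim\sum_ia_i|H_{1i}|+|X||\partial_1f|+f/a_2 .$$
The middle term is absorbed by the left side. Next, $v^1H_{1i}=H(v,e_i)-\sum_{j\ge2}v^jH_{ji}$. By (3.1) and the Cauchy–Schwarz inequality for $H\geq0$,
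$$a_i|H(v,e_i)|\lesssim\sqrt{fH(v,v)},\qquad a_i|H_{ji}|\lesssim f/a_2\quad(j\ge2).$$
These estimates prove (3.2). □

**Remark 3.3.** With equal weights, Step 1 shows that the lowest order form of a generalized convex germ at a minimum is classic convex. The form $x^4+x^2y^2$ has Hessian determinant $24x^4-12x^2y^2$, so it is not convex. Hence the family (III) of [7] is not generalized convex, contrary to [7, Lemma 3.2(iii)]. We do not use that lemma.

## 4 Sufficient conditions for Riemannian and classic convexity

**Lemma 4.1.** *Let $f$ be $\nabla$-convex near $0\in\mathbb R^n$, $n\ge3$, with an adapted chart in which $w_2=\dots=w_{n-1}$. (This is no restriction on the weights if $n=3$.) Then $f$ is Riemannian convex near $0$.*

*Proof.* Let $\gamma$ be the $x_n$-axis. The distance to $\gamma$ is $O(a_2)$. Choose a scalar product which is $\nabla$-parallel along $\gamma$. Extend it to a metric $g_0$, prescribing its transversal derivatives so that $\nabla g_0=0$ at the points of $\gamma$. Then the tensor $S_0=\nabla^{g_0}-\nabla$ vanishes on $\gamma$. Put
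$$\kappa=2S_0^1/g_0^{11},\qquad g=g_0+x_1\kappa,\qquad S=\nabla^g-\nabla,$$
where $S_0^1=dx_1\circ S_0$.

Since $x_1\kappa$ vanishes to second order on $\gamma$, we have $S=0$ on $\gamma$. On $\{x_1=0\}$, the formula for the Christoffel symbols gives
$$S^1(v,v)=S_0^1(v,v)+v^1g_0^{1k}\kappa(v,e_k)-\tfrac12g_0^{11}\kappa(v,v)=v^1g_0^{1k}\kappa(v,e_k).$$
As $\kappa$ vanishes on $\gamma$, it follows that
$$|S^1(v,v)|\lesssim a_1|v|^2+a_2|v^1||v|,\qquad|S^k(v,v)|\lesssim a_2|v|^2\quad(k\ge2).$$
By (3.1) and (3.2),
$$|df(S(v,v))|\lesssim f|v|^2+a_2|v||v^1\partial_1f|\lesssim f|v|^2+|v|\sqrt{fH(v,v)} .$$
Therefore $H^{\nabla^g}_f(v,v)=H(v,v)-df(S(v,v))\ge-Cf|v|^2$. Lemma 2.2(iii) finishes the proof. □

**Lemma 4.2.** *Let $f$ be $\nabla$-convex near a minimum point of finite type in $\mathbb R^2$. Then $f$ is convex in some chart at that point.*

*Proof.* Start with an adapted chart $(x,y)$, and write $v=(\xi,\eta)$.

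*Step 1: Fermi coordinates.* For a parallel covector field $\omega=b(y)dx+q(y)dy$ along the axis $x=0$, put
$$\psi=\int_0^yq+xb(y)+\tfrac12x^2\,\omega(\Gamma(e_1,e_1))|_{(0,y)} .$$
Then $d\psi=\omega$ and $H_\psi^\nabla=0$ on the axis. The choices $\omega(0)=dx$ and $\omega(0)=dy$ give a chart $(\psi_1,\psi_2)$, tangent to the old one, whose Christoffel symbols vanish on that axis.

For $\psi_1$ we have $q'=\Gamma^1_{22}b+\Gamma^2_{22}q$ and $q(0)=0$. By Lemma 3.1, $\psi_1$ has order at least $w_1$. So the rescaled transition maps converge to the identity or to a map $(x+cy^j,y)$, and the new chart is adapted. Its Christoffel symbols are $O(a_1)$. Renaming it $(x,y)$, we have $D^2f=H+O(f)$.

It now suffices to find a chart in which the Taylor polynomial of $f$ of degree $N+2$ has Hessian at least that polynomial times $|v|^2$. Indeed, the remainder and its first two derivatives are $o(f)$. We replace $f$ by this polynomial, keeping the tensor $H$. Choose $C_0$ so that
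$$\hat H:=D^2f+C_0fI\ge H\geq 0.$$
Then (3.1) and (3.2) hold with $\hat H$ in place of $H$. Lemma 2.2(i) gives $xf_x+yf_y\ge f/2$.

*Step 2: a cubic change of coordinates.* Put
$$\mu=\frac{1-w_2}{1-w_1},\qquad\phi=\Big(x^3+xy^2,\ x^2y+\frac{1+2\mu}3y^3\Big),\qquad K=C_0+2 .$$
Here $w_1\le1/2$, since $0$ is critical. For $|v|=1$, let $U=D^2\phi(v,v)$. The Hessian of $f$ in the chart $X-K\phi(X)$ is
$$H'(v,v)=D^2f(v,v)+K\,df\big((I-KD\phi)^{-1}U\big).$$
We have $|U^1|\lesssim a_1+a_2|\xi|$ and $|U^2|\lesssim a_2$. The matrix $(I-KD\phi)^{-1}$ tends to $I$, and its off-diagonal entries are $O(|xy|)$. Hence $|df(U)|\lesssim f+a_2|\xi f_x|$ and
$$H'(v,v)=\hat H(v,v)-C_0f+K\,df(U)+o(f+a_2|\xi f_x|).\tag{4.1}$$
A direct computation gives
$$df(U)=2(xf_x+yf_y)+4x\xi(\xi f_x+\eta f_y)+4y\eta(\xi f_x+\mu\eta f_y).\tag{4.2}$$

*Step 3: $H'(v,v)\ge f$ near $0$.* Suppose not. By curve selection, there is an analytic arc $(X(t),v(t))$ with $X(0)=0$ and $|v|=1$, such that $X\ne0$ and $H'(v,v)<f$ for $t>0$. Along it, (4.1) and (3.2) give $\hat H(v,v)\lesssim f+\sqrt{f\hat H(v,v)}$. Thus
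$$\hat H(v,v)=O(f),\qquad\xi f_x=O(f/a_2).$$
By (3.1), $\hat H(t\dot X,t\dot X)=O(f)$. The Cauchy–Schwarz inequality then gives $D^2f(t\dot X,v)=O(f)$.

Let $\nu,\nu_1,\nu_2$ be the vanishing orders in $t$ of $f,f_x,f_y$, so that $\nu_i\ge(1-w_i)\nu$. If $f_x$ or $f_y$ vanishes identically on the arc, take for the corresponding $\nu_i$ any number greater than $(1-w_i)\nu$. Since $D^2f(t\dot X,v)=\xi\,t\frac{d}{dt}f_x+\eta\,t\frac{d}{dt}f_y$, we obtain
$$\nu_1\xi f_x+\nu_2\eta f_y=o(f/a_2).\tag{4.3}$$

We claim that the last term of (4.2) is at least $-o(f)$. If $\nu_2>(1-w_2)\nu$, then both $f_y$ and $\xi f_x$ are $o(f/a_2)$, and the claim follows. If $\nu_2=(1-w_2)\nu$, then by (4.3) the term equals
$$4(\mu-\nu_2/\nu_1)\eta^2yf_y+o(f).$$
The coefficient $\mu-\nu_2/\nu_1$ is zero when $\nu_1=(1-w_1)\nu$. Otherwise it is positive, and $xf_x=o(f)$, so that $yf_y>0$ by the last relation of (3.1). This proves the claim.

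The middle term of (4.2) is also at least $-o(f)$. If $w_1=w_2$, this follows by symmetry. If $w_1>w_2$, the term is $O(a_1f/a_2)=o(f)$.

Therefore $df(U)\ge f-o(f)$, and (4.1) gives $H'(v,v)\ge(2-o(1))f$. This contradicts the choice of the arc. □

**Theorem 4.3.** *Let $f$ be generalized convex near a minimum point $p$ of finite type and corank $c$.*

(i) *If $c\le3$, then $f$ is Riemannian convex near $p$.*

(ii) *If $c\le2$, then $f$ is convex in some chart at $p$.*

*Suppose, in addition, that $f$ is coercive and generalized convex on a connected $n$-manifold $M$, and that all its critical points have finite type. Then $p$ is the only critical point. In case* (i), *$f$ is convex for a complete metric on $M$. In case* (ii), *a diffeomorphism $M\to\mathbb R^n$ transforms $f$ into a classic convex function.*

*Proof.* By the splitting lemma [1], $f=h(x)+|z|^2$ in suitable coordinates $(x,z)\in\mathbb R^c\times\mathbb R^{n-c}$, and $h$ has finite type. On $\{z=0\}$ the $z$-derivatives of $f$ vanish. So, by (2.1), the Christoffel symbols with three $x$-indices make $h$ convex.

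If $c=0$, there is nothing to prove. If $c=1$, then $h=x^{2k}$ in a suitable coordinate. If $c=2$, apply Lemma 4.2. If $c=3$, apply Lemmas 3.1 and 4.1, and take the product with the Euclidean metric in $z$.

Under the global hypotheses, each critical point is a strict local minimum, and it is an isolated critical point by Lemma 2.2(i). For any metric, the basins of attraction of these points under the negative gradient flow are open and disjoint. They cover $M$ by coercivity. Since $M$ is connected, there is only one, and Lemma 2.3 applies. □

The minima in Vasiliev's list have finite type and corank at most two. Hence all the generalized convex ones are classic convex in other coordinates. In terms of the number $l$ of parameters used in [7], we get the following.

**Corollary 4.4.** *In a generic $l$-parameter family of smooth functions, consider a member which is generalized convex near one of its critical points. Near that point, it is Riemannian convex if $l<30$, and convex in some chart if $l<16$.*

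*Proof.* In a generic family, every critical point is equivalent to an isolated critical point of a polynomial (Tougeron's finite determinacy theorem, see [1]). So all minima have finite type.

At a minimum, the cubic form on the kernel of the Hessian vanishes. The critical 3-jets of corank $c$ with this property have codimension $n+\binom{c+1}2+\binom{c+2}3$. This is $n+16$ for $c=3$ and $n+30$ for $c=4$, and it increases with $c$. Apply Thom's transversality theorem and Theorem 4.3. □

## 5 Polynomials which separate the three notions

In both proofs below we construct a polynomial $F$ of degree at most $40$. Near $0$, it satisfies $F\ge c|X|^{40}$, has positive radial derivative off the origin, and satisfies (2.3) for some connection. We then put
$$f=F+K|X|^{42}.\tag{5.1}$$
For large $K$, $f$ is coercive and has positive radial derivative on $\mathbb R^n\setminus\{0\}$. It still satisfies (2.3) near $0$. By Lemma 2.2(ii) and Remark 2.1(i), $f$ is generalized convex on $\mathbb R^n$.

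**Theorem 5.1.** *For each $n\ge4$ there is a coercive generalized convex polynomial on $\mathbb R^n$, with a single critical point, which is not convex near that point for any Riemannian metric of class $C^2$.*

*Proof.* Use coordinates $(x,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and write $r=|y|$ and $v=(\xi,\zeta,\eta)$. The indices $a,b,1,2$ refer to $y$. Put
$$F=x^4+x^2u^4+u^6+u^2r^{28}+r^{40}+y_1^{35}(u+xy_1y_2).$$
Near $0$, both $F$ and its radial derivative are comparable to $W=x^4+u^6+r^{40}$. Consider the 1-form
$$\alpha=36y_2\,dy_1+y_1\,dy_2 .$$
It is not closed, but $y_1^{35}\alpha=d(y_1^{36}y_2)$.

*Step 1: a convexifying connection.* Take $\Gamma(v,v)=2\xi\,\alpha(\eta)\,\partial_u$. In (2.1), it cancels the term $2\xi y_1^{35}\alpha(\eta)$ of $D^2F$. The Hessian is then bounded below by
$$\Delta=(x^2+u^4)\xi^2+(u^4+r^{28})\zeta^2+r^{38}|\eta|^2$$
minus a fixed multiple of the sum of the left sides below. By Young's inequality, for $|X|\le1$ and $\varepsilon>0$,
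$$\begin{aligned}
|xu^3\xi\zeta|+r^{34}|\zeta||\eta|&\le(|u|+r)\Delta,\\
(|u|r^{33}+|x|r^{35})|\eta|^2&\le2r\Delta+W|v|^2,\\
r(|u|^5+x^2|u|^3)|\xi||\eta|&\le r\Delta+W|v|^2,\\
|u|r^{27}|\zeta||\eta|&\le\varepsilon\Delta+\varepsilon^{-1}(u^6+r^{39})|\eta|^2,\\
|u|r^{29}|\xi||\eta|&\le\varepsilon\Delta+\varepsilon^{-3}r^{40}\xi^2 .
\end{aligned}$$
Choosing first $\varepsilon$ and then the neighbourhood small, we get $H^\nabla_F(v,v)\ge-CW|v|^2$. This is (2.3). Define $f$ by (5.1).

*Step 2: constraints on every convexifying connection.* Now let $\Gamma$ be any $C^1$ connection for which the Hessian $H$ of $f$ is positive semidefinite near $0$. Put
$$V_1=\{\xi=\zeta=0\}\subset V_2=\{\xi=0\}.$$

At the points $(\pm r^3,0,y)$ we have $f_x=\pm4r^9+O(r^{37})$. The other first derivatives, and the restriction of $D^2f$ to $V_2$, are $O(r^{28})$. So $\pm\Gamma^x(v,v)\le Cr^{19}$ there, for unit $v\in V_2$.

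At the points $(0,\pm r^3,y)$ we have $f_u=\pm6r^{15}+O(r^{31})$. The other first derivatives, and the restriction of $D^2f$ to $V_1$, are $O(r^{32})$. So $\pm\Gamma^u(v,v)\le Cr^{17}$ there, for unit $v\in V_1$.

Since $\Gamma$ is Lipschitz near $0$, at $(0,0,y)$ we obtain
$$\Gamma^x|_{V_2\times V_2}=O(r^3),\qquad\Gamma^u|_{V_1\times V_1}=O(r^3).\tag{5.2}$$

At $(0,0,y)$ we also have $f_u=y_1^{35}$, $f_x=O(r^{37})$ and $\partial_af=O(r^{39})$. Together with (5.2), this gives
$$H_{xx}=O(r^{35}),\qquad H_{aa}=O(r^{38}),\qquad H_{xa}=y_1^{35}(\alpha_a-\Gamma^u_{xa})+O(r^{37}).$$
But $H_{xa}^2\le H_{xx}H_{aa}$. Hence, on every ray with $y_1\ne0$,
$$\Gamma^u_{xa}(0,0,y)=\alpha_a(y)+O(r^{3/2}).\tag{5.3}$$
This determines the value and the first $y$-derivatives of $\Gamma^u_{xa}$ at $0$.

*Step 3: the curvature is not Riemannian.* Let $R=R(\partial_{y_1},\partial_{y_2})$ at the origin. By (5.2), the matrices $\Gamma_a(0)$ and $\partial_b\Gamma_a(0)$ preserve $V_1$ and $V_2$. By (2.2), so does $R$.

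On $\mathbb R^n/V_1$, with basis $\partial_x,\partial_u$, the matrices $\Gamma_a(0)$ are diagonal by (5.2) and (5.3), so they commute. Consequently
$$du(R\,\partial_x)=\partial_1\alpha_2-\partial_2\alpha_1=-35 .$$

If $\Gamma$ came from a Riemannian metric, $R$ would be skew-adjoint. It would preserve the lines $V_2^\perp$ and $V_2\cap V_1^\perp$, and hence vanish on both. It would then induce zero on $\mathbb R^n/V_1$, a contradiction. □

**Theorem 5.2.** *There is a coercive polynomial on $\mathbb R^3$, with a single critical point, which is convex for a complete Riemannian metric but is not convex in any smooth chart at that point.*

*Proof.* Use coordinates $(x,y)\in\mathbb R\times\mathbb R^2$, polar coordinates $(r,\theta)$ for $y$ with unit frame $e_r,e_\theta$, and write $v=(\xi,\eta)$. Put
$$\Lambda_t(x,y)=(t^2x,ty),\qquad\Sigma=\{x^4+r^8=1\},\qquad G=(x^4+r^8)^4+\tfrac12x^{14}r^4 .$$
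On $\Sigma$,
$$D^2G(v,v)\ge48x^2\xi^2+(32r^6+2x^{14}r^2)|\eta|^2-56|x\xi|\,r^3|\eta|\ge c(x^2\xi^2+r^2|\eta|^2).\tag{5.4}$$

Let $P=r^{32}$, $B=r^{30}\cos8\theta$, $\sigma=y_2\,dy_1^2$, and
$$b=-(D^2P)^{-1}dB=-\frac1{32r}\Big(\frac{30}{31}\cos8\theta\;e_r-8\sin8\theta\;e_\theta\Big).$$
The field $b$ has no zeros. Define
$$A_2=-dB(b),\qquad A_3=-2\,dA_2(b)-D^2B(b,b),\qquad J=B\,\sigma(b,b).$$
These functions are homogeneous of degrees $28,26,29$. Their angular frequencies are at most $16,24,27$, respectively, and have the parity of the degree. Hence they are polynomials in $y$. Put $F=F_0+F_1$, where
$$F_0=G+\varepsilon xB+\tfrac12\varepsilon^2x^2A_2+\tfrac16\varepsilon^3x^3A_3,\qquad F_1=\tfrac12\varepsilon^3x^2J .$$
Under $\Lambda_t$, these two polynomials have degrees $32$ and $33$.

Let $V=(1,\varepsilon b)$ and $T=D^2F_1-(\partial_xF_0)\sigma$. Since $G=P+O(x^4)$, the definitions give, on $\{x=0,\ y\neq0\}$,
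$$D^2F_0(V,\cdot)=0,\qquad\partial_x\big[D^2F_0(V,V)\big]=0,\qquad T(V,V)=0.\tag{5.5}$$

*Step 1: convexity.* Put $Q=D^2F_0(v,v)$. On $\Sigma\cap\{r\ge\frac12\}$, write $v=\xi V+(0,\eta')$. By (5.5), $Q$ is a quadratic form in $(x\xi,\eta')$ whose coefficients are continuous in the point and in $\varepsilon$. By (5.4), it is uniformly positive definite at $\varepsilon=0$, and so also for small $\varepsilon$.

On $\Sigma\cap\{r\le\frac12\}$ we have $D^2(F_0-G)=O(\varepsilon r^2)$. So $Q\ge c'(\xi^2+r^2|\eta|^2)$ there, for small $\varepsilon$.

Fix such an $\varepsilon>0$, small enough that also $F_0>0$ on $\Sigma$. Then $F_0$ is convex. Near $0$, both $F$ and its radial derivative are at least $F_0/2$. On $\Sigma$ we have
$$|T(v,v)|\le C\sqrt Q\,|v|,\qquad|v|^2\le C(Q+|\eta|^2).$$
For $r\ge\frac12$ these follow from $T(V,V)=O(|x|)$ and $\varepsilon\xi b=\eta-\eta'$. For $r\le\frac12$ they follow from $T=O(r)$ and the lower bound on $Q$.

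Take the connection $\Gamma(v,v)=\sigma(\eta,\eta)\partial_x$. For $X\in\Sigma$ and small $t$, its Hessian at $\Lambda_tX$ satisfies
$$H^\nabla_F(\Lambda_tv,\Lambda_tv)=t^{32}\big(Q+tT(v,v)+O(t^2|v|^2)\big)\ge-Ct^{34}|\eta|^2\ge-C'F\,|\Lambda_tv|^2 .$$
This is (2.3). Define $f$ by (5.1). By Theorem 4.3, $f$ is convex for a complete metric.

*Step 2: every convexifying connection is curved.* Let $\Gamma$ be any connection making $f$ convex near $0$, and regard $b$ as a vector in the $y$-plane. For $|y|=1$, evaluate the Hessian at $(0,ty)$ on $\Lambda_tV$, and expand in $t$.

We use the following fact. If a trigonometric polynomial in $(\theta,\varphi)$ has degree at most $3$ in $\theta$ and vanishes for $\varphi=8\theta$, then it vanishes identically, because the frequencies $j+8k$ with $|j|\le3$ are distinct. So, in the identities below, the angle $8\theta$ in $B$ and $b$ may be replaced by an independent variable $\varphi$.

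The coefficient of $t^{32}$ gives $B\,\Gamma^x(0)(b,b)\le0$. The left side has only frequencies $j+8k$ with $|j|\le2$ and $k$ odd. It therefore has mean zero, and so vanishes. As $\varphi$ varies, $b$ takes all directions. Hence $\Gamma^x(0)$ vanishes on the $y$-plane.

Let $\tau$ be the linear part in $y$ of $\Gamma^x(0,y)$, restricted to the $y$-plane. The coefficient of $t^{33}$, divided by $\varepsilon^2$, gives
$$\varepsilon B\,(\sigma-\tau)(b,b)-2B\,\Gamma^x(0)(\partial_x,b)-dP\big(\Gamma(0)(b,b)\big)\ge0 .$$
The left side is odd in $y$, so it vanishes. Under $\varphi\mapsto\varphi+\pi$ its first term changes sign and the other two do not. Thus the first term vanishes, and $\tau=\sigma$.

By (2.2), $dx\big(R(\partial_{y_2},\partial_{y_1})\partial_{y_1}\big)=1$ at the origin. So $\Gamma$ is not the flat connection of a chart. □

## 6 Minimum points of infinite type

If infinite type is allowed, a single convex function can determine the 1-jet of a connection, up to radial corrections of the kind used in Lemma 2.2.

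**Lemma 6.1.** *Let $\nabla$ be any connection near $0\in\mathbb R^n$, $n\ge2$, written in normal coordinates. There is a $\nabla$-convex germ $f$, with $f(0)=0$ and $f>0$ elsewhere, which has the following property. If $f$ is convex near $0$ for a $C^1$ connection $\nabla+S$, then*
$$S(v,v)=-q(v,v)X+o(|X|)$$
*for some symmetric bilinear form $q$.*

*Proof.* *Step 1: test functions.* Let $\ell$ be a unit covector and $v$ a unit vector. Choose a cubic form $P$ such that $\partial_v^2P$ is the linear part of $\ell(\Gamma(v,v))$, with coefficients bounded independently of $\ell$ and $v$. Put
$$h_0=\ell(X)+\tfrac12|X^\perp|^2+P,$$
where $X^\perp$ is the component of $X$ orthogonal to $v$.

In the splitting $\mathbb Rv\oplus v^\perp$, the diagonal blocks of $H^\nabla_{h_0}$ are $O(|X|^2)$ and $I+O(|X|)$, and the mixed block is $O(|X|)$. So $H^\nabla_{h_0}\ge-C|X|^2I$, uniformly in $\ell,v$. Hence all the functions $h_{\ell,v}=h_0+C|X|^4$ are $\nabla$-convex on one small closed ball. They satisfy, uniformly,
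$$dh_{\ell,v}=\ell+O(|X|),\qquad H^\nabla_{h_{\ell,v}}(v,v)=O(|X|^2).\tag{6.1}$$

*Step 2: superposition.* Choose a sequence $(\ell_j,v_j,z_j)$ dense in the set of unit triples with $\ell(z)>0$, and write $h_j=h_{\ell_j,v_j}$. We define points $p_j=t_jz_j$ and functions $\varphi_j$ inductively.

Take $0<t_j<1/j$ so small that $m_j=h_j(p_j)>0$ and that all $\varphi_i$ with $i<j$ vanish near $p_j$. Put $\varphi_j=\chi_j\circ h_j$, where $\chi_j$ is smooth and convex, vanishes on $(-\infty,m_j/3]$, and has slope $1$ on $[2m_j/3,\infty)$. Then $\varphi_j$ is nonnegative, $\nabla$-convex, and zero near $0$.

Choose $\varepsilon_j>0$ decreasing so fast that $f=\sum\varepsilon_j\varphi_j$ converges in $C^\infty$ and
$$\sum_{i>j}\varepsilon_i\|\varphi_i\|_{C^2}\le\varepsilon_jt_j^2\quad\text{for all }j.$$
Then $f$ is $\nabla$-convex and $f(0)=0$. For small $X\ne0$, we have $h_j(X)\ge|X|/2$ for infinitely many $j$, while $m_j\to0$. So $f(X)>0$.

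*Step 3: rigidity.* At $p_j$, convexity for $\nabla+S$ and (6.1) give
$$(\ell_j+O(t_j))\big(S_{p_j}(v_j,v_j)\big)\le O(t_j^2).$$
Passing to subsequences, we get $\ell(S_0(v,v))\le0$ for all $\ell,v$. Hence $S$ vanishes at $0$.

Dividing by $t_j$, we then get $\ell(\partial_zS(v,v))\le0$ at the origin whenever $\ell(z)>0$. By continuity, and by changing the sign of $\ell$, it follows that $\ell(\partial_zS(v,v))=0$ whenever $\ell(z)=0$. So every $z\neq0$ is an eigenvector of the linear map $z\mapsto\partial_zS(v,v)$. This map is therefore a scalar $-q(v,v)$, which is quadratic in $v$. □

**Theorem 6.2.** *For each $n\ge2$ there is a smooth coercive generalized convex function on $\mathbb R^n$, with a single critical point, which is not convex near that point for any Riemannian or pseudo-Riemannian metric of class $C^2$.*

*Proof.* Let $\nabla$ be the connection whose only nonzero symbol is $\Gamma^1_{11}=x_2$. By (2.2), $\operatorname{tr}R(e_1,e_2)=-1$. Pass to normal coordinates, take the germ $f$ of Lemma 6.1, and extend it by Remarks 2.1(i) and (iii).

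If a $C^1$ connection makes $f$ convex near $0$, then its curvature at $0$ is
$$R'(v,v')z=R(v,v')z+q(v,z)v'-q(v',z)v .$$
Since $q$ is symmetric, $\operatorname{tr}R'(v,v')=\operatorname{tr}R(v,v')$, which is not identically zero. The curvature endomorphisms of a Levi-Civita connection have trace zero, in every signature. □

## 7 Conclusions

At minimum points of finite type, the three classes of germs compare as follows.

| Corank | Convex in a chart (C), Riemannian convex (R), generalized convex (G) |
|---|---|
| at most 2 | C = R = G |
| 3 | C ⊊ R = G |
| each corank ≥ 4 | R ⊊ G |

So the affine theory of [5] and [7] is strictly wider than the Riemannian one, already for polynomials in four variables. At finite type minima of corank at most three, it is an exact reformulation of the Riemannian theory. There, the local existence of a convexifying metric (cf. [13, Problem 1.1]) is equivalent to the solvability of $D^2f\ge df\circ\Gamma$, a linear matrix inequality containing no derivatives of the unknown $\Gamma$.

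We have not characterized the Riemannian convex germs among the generalized convex ones in corank four or more. Lemma 4.1 gives a sufficient condition on the weights, and Theorem 5.1 exhibits a curvature obstruction. The global comparison for non-coercive functions is also not treated here.

## References

[1] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. I, Birkhäuser, 1985.

[2] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] N. Boumal, C. Criscitiello, Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972 (2026).

[4] D. Catlin, *Boundary invariants of pseudoconvex domains*, Ann. of Math. **120** (1984), 529-586.

[5] C. L. Pripoae, G. T. Pripoae, *Differential and affine differential invariants for convexity on differentiable manifolds*, Proc. Balkan Conference on Oper. Research (Constanţa, 2005), Bucharest 2007, 165-170.

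[6] C. L. Pripoae, G. T. Pripoae, *Invexity vs. generalized convexity*, BSG Proc. 18, Geometry Balkan Press, 2011, 86-93.

[7] C. L. Pripoae, G. T. Pripoae, *Generalized convexity in the affine differential setting*, BSG Proc. 21 (DGDS-2013), 156-166.

[8] T. Rapcsák, *Smooth Nonlinear Optimization in $\mathbb R^n$*, Kluwer Acad. Publ., 1997.

[9] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J. **40** (1991), 1267-1275.

[10] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer Acad. Publ., 1994.

[11] V. A. Vasiliev, *Asymptotics of exponential integrals, Newton's diagram and the classification of minimal points*, Funct. Anal. Appl. **11** (1977), 163-172.

[12] N. K. Vishnoi, *Geodesic convex optimization: differentiation on manifolds, geodesics, and convexity*, arXiv:1806.06373 (2018).

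[13] Y. Wang, K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434 (2024).
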